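# Ranking in the isotonic model at the exact minimax rate, in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking of $n$ experts from one noisy answer to each of $d$ questions, when the matrix of expected answers has monotone columns after an unknown permutation of its rows. The minimax ranking risk was known to be $n^{2/3}\sqrt d+n$ up to a power of $\log(nd)$. We show that no logarithm is needed. For all $n$ and $d$, the risk is of exact order $n^{2/3}\sqrt d+n$, and a polynomial-time estimator attains it up to a numerical constant. The estimator is also optimal for a stronger loss, in which the error at each position is raised to the power $5/2$. The proof rests on a contraction: from any pilot ranking and a fresh fraction of the questions, we halve the stronger loss, up to an additive term of the optimal order. As a consequence, the matrix is reconstructed in polynomial time with risk $O(n^{1/3}d+n)$.

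## 1 Introduction

### 1.1 Ranking problems.

Each of $n$ experts answers the same $d$ questions, and we wish to sort the experts by ability. We observe
$$Y=M+E,\qquad M\in[0,1]^{n\times d},\tag{1.1}$$
where the $E_{ik}$ are independent and satisfy $\mathbb E e^{sE_{ik}}\le e^{s^2/2}$ for all real $s$. Their laws are unknown and may differ. This includes the *binary model* of Carpentier and Verzelen [3], where $Y_{ik}\in\{-1,1\}$ has mean $M_{ik}$.

We write $M\in\overline{\mathbb C}_{\rm iso}$ if, for some permutation $\pi^*$, the rows of $M$ satisfy $M_{\pi^{*-1}(1)}\le\dots\le M_{\pi^{*-1}(n)}$ coordinatewise. (The order is reversed in [3], which changes nothing.) The loss of a ranking $\hat\pi$ is
$$\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2=\sum_{t=1}^n\|M_{\hat\pi^{-1}(t)}-M_{\pi^{*-1}(t)}\|^2 .$$

#### 1.1.1 Literature review.

Earlier work concerns two kinds of shape constraints.

- In the stochastically transitive and bi-isotonic models, the questions are ordered as well as the experts. See Shah et al. [12], Mao et al. [8], Liu and Moitra [7] and Pilliat et al. [9].
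- The isotonic model above is due to Flammarion et al. [5]. They found the reconstruction rate $n^{1/3}d+n$ up to logarithms, using least squares over all permutations. Pilliat et al. [10] showed that ranking is possible at the faster rate $n^{2/3}\sqrt d+n$, in polynomial time and up to logarithms. This is the main theorem of [3, Section 5.2].

The closest result to ours is [10, Theorem 2.2]. Its bound exceeds the rate by a factor of order at least $\log^{24}n$, and it uses a Poisson number of observations per entry in order to split the sample.

#### 1.1.2 Contribution.

We prove that, in the binary model, for all $n\ge2$ and $d\ge1$,
$$c\,(n^{2/3}\sqrt d+n)\le\inf_{\hat\pi}\sup_{M\in\overline{\mathbb C}_{\rm iso}}\mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\le C\,(n^{2/3}\sqrt d+n),$$
where $c,C>0$ are numerical constants (Theorem 4.1). The upper bound is the new part. It holds throughout model (1.1), with one observation per entry, for a polynomial-time estimator.

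### 1.2 Removing the logarithms.

A procedure that requires all its comparisons to be correct pays for a union bound. One that splits the sample evenly between many rounds pays for the number of rounds. We avoid the first cost by allowing errors at every scale, provided they involve a small enough fraction of the experts. We avoid the second by proving a contraction, so that early rounds can use few questions and the last ones a constant fraction.

Several ingredients come from earlier work. Weighted comparisons, the selection of questions by envelopes, and a spectral step on the selected questions are the ideas of [10], which builds on [7, 9]. Our envelopes are multiscale bands in the spirit of Dümbgen [4]. Lemma A.1 follows the classical min–max analysis of isotonic regression; see Zhang [13]. The spectral step uses diagonal deletion [6] and Rao's variance estimator [11]. Sorting by wins appears in [5], and is analyzed in [1, 2] for comparisons with a common precision.

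### 1.3 Notation and organization.

The letters $c,C$ denote positive numerical constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean. Inequalities, absolute values, positive parts, minima and maxima of vectors are coordinatewise. Running times count arithmetic operations, with eigendecomposition as a polynomial-time primitive. Set
$$\rho=\max(1,\sqrt d/n^{1/3}),$$
so that $n\rho\asymp n^{2/3}\sqrt d+n$ and $d\le n^{2/3}\rho^2$. The sorted rows of $M$ are $\mu_1\le\dots\le\mu_n$. For a ranking $\pi$, put
$$X_t=M_{\pi^{-1}(t)},\qquad e_t=\|X_t-\mu_t\|,\qquad \Phi(\pi)=\sum_{t=1}^n(e_t^2/\rho)^{5/4}.$$
Since $y\le1+y^{5/4}$ for $y\ge0$,
$$\sum_te_t^2\le\rho\,(n+\Phi(\pi)).\tag{1.2}$$

Section 2 reduces ranking to pairwise comparisons. Section 3 builds the comparisons at one scale. Section 4 combines the scales and states the main results. All proofs are in the appendix.

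## 2 From ranking to pairwise comparisons

A tournament designates a winner in each pair of experts. We say that it has *radii* $r_1,\dots,r_n\ge0$ for $M$ if $j$ beats $i$ whenever
$$M_j\ge M_i\quad\text{and}\quad\|M_j-M_i\|^2>\max(r_i,r_j).$$
The radii need not be known, and a few of them may be very large.

**Lemma 2.1.** *If a tournament has radii $(r_i)$ and $\pi$ sorts the experts by increasing number of wins, then $\Phi(\pi)\le C\sum_i(r_i/\rho)^{5/4}$.*

The next lemma lets us split the sample by questions.

**Lemma 2.2.** *Keep each column of $M$ independently with probability $\theta$, and let $M'$ be obtained by setting the other columns to zero. There are random variables $\varrho_i$, with $\mathbb E\varrho_i^{5/4}\le C\theta^{-5/4}$, such that every tournament with radii $(r_i)$ for $M'$ has radii $\max(\varrho_i,4r_i/\theta)$ for $M$.*

## 3 Comparing the experts at a fixed scale

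Fix a deterministic pilot ranking $\pi$ and a power of two $K$ with $K_*\le K\le d$, where $K_*$ is a large numerical constant. Set
$$R=K\rho,\qquad\kappa=K^{1/300},\qquad x=R/\kappa^3 .$$
We aim to order the pairs of rows whose squared distance lies in $[R,2R)$. To *test* a pair with a weight vector $w\ge0$ means to declare $j$ above $i$ if
$$\langle w,Y_j-Y_i\rangle>2\kappa\|w\|,\tag{3.1}$$
and likewise with $i$ and $j$ exchanged.

### 3.1 Spectral weights.

Let $W$ be an $m\times p$ matrix with $m\ge4$ and $p\ge1$. Put $J=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$ and $\tau_0=\kappa\sqrt{mp}$. The *spectral weight* $w\in[0,\infty)^p$ of $W$ is defined as follows.

- If $p\le m$, let $H$ be $W^\top JW$ with its diagonal set to zero. Let $\hat\Sigma$ be the positive semidefinite part of $H-\tau_0\mathrm{Id}$, and put $w_k=\hat\Sigma_{kk}^{1/2}$.
- If $p>m$, let $H=\mathcal L(JWW^\top J)$, where
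$$\mathcal L(\Gamma)=\Gamma-\frac m{m-2}\,J\,\mathrm{Diag}\Big(\Gamma_{ll}-\frac{\operatorname{tr}\Gamma}{m(m-1)}\Big)_{l\le m}J .$$
Let $P$ project onto $\min(K,m)$ leading eigenvectors of $H$, and let $w_k$ be the norm of the $k$-th column of $PJW$.

**Lemma 3.1.** *Suppose that $G=W-\mathbb EW$ has entries as in (1.1), and let $\bar G$ be its average row. Put $\Theta=J\,\mathbb EW$, $F=\|\Theta\|_F^2$ and $\tau=\tau_0+\max_l\|\Theta_l\|^2$. Fix $\delta\in[0,1]^p$ with $\|\delta\|^2\ge K/2$. With probability at least $1-Ce^{-c\kappa}$,*
$$\|w\|^2\le C(F+\kappa Kp),\qquad\|\Theta\delta\|^2\le C\langle w,\delta\rangle^2+C(\tau+F/K)\|\delta\|^2,\tag{3.2}$$
$$m\|\bar G\|^2\le p+\tau,\qquad m\langle\bar G,\delta\rangle^2\le\tau\|\delta\|^2.\tag{3.3}$$

### 3.2 Envelopes and tests.

If $K>\sqrt n$, we test every pair with $w=\mathbf 1$ and do nothing else. Suppose now that $K\le\sqrt n$.

Index the rows of $Y$ and $E$ by their pilot positions, so that $Y_t=X_t+E_t$. Set $Y_t=X_t=\mu_t=0$ for $t\le0$, and $Y_t=X_t=\mu_t=\mathbf 1$ for $t>n$.

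Split $\mathbb Z$ into groups of five consecutive integers, and color each group by an independent uniform permutation of five colors. Only $O(n^2)$ positions will be used. Write $\bar Y^{(i)}_I$ for the average of the rows of color $i$ in an interval $I$. If $|I|\ge16$, there are at least $|I|/10$ such rows.

We run the following construction ten times, once for each choice of two *tested* colors, and collect all the declarations. In each run, the colors are renamed so that the tested ones are 4 and 5.

**Cells (color 1).** For $t\in[n]$, let $\hat\mu_t$ be
$$\min_{t+16\le b\le2n}\ \max_{-n\le a\le t-16}\bar Y^{(1)}_{[a,b]},\tag{3.4}$$
clipped to $[0,1]^d$. This sequence is nondecreasing. Partition $[n]$ greedily into *cells* $A_1,A_2,\dots$: a cell starting at $s$ ends just before the first $t$ with $\|\hat\mu_t-\hat\mu_s\|>x$. Cells whose index is out of range are empty.

Cut each cell $A$ into *blocks* of length $\ell_A=\max(16,\lceil|A|/K^2\rceil)$, the last one possibly shorter. A *window* is a union of consecutive blocks of one cell. A *zone* is a set $Z=A_g\cup A_{g+1}$ with $A_g\neq\emptyset$.

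**Envelopes (color 2).** Put $h(s)=20\max(n^{1/6}s^{-3/4},n^{-1/3})$. For $\ell\ge16$, the *envelope* $u([a,b],\ell)$ is the vector
$$\min_s\big\{\bar Y^{(2)}_{(b,b+s]}+h(s)\mathbf 1\big\}-\max_s\big\{\bar Y^{(2)}_{[a-s,a)}-h(s)\mathbf 1\big\},\tag{3.5}$$
clipped to $[0,1]^d$. Here $s$ ranges over the lengths $2^j\ell$ with $1\le2^j\le n$.

For a zone $Z=A_g\cup A_{g+1}$, write $Z^+=A_{g-1}\cup\dots\cup A_{g+2}=[\alpha,\omega]$ and $N=\max(16,|Z^+|)$. The *outer envelope* of $Z$ is $u^Z=u([\alpha-N,\omega+N],N)$. Let $Q_Z$ be a smallest set of questions such that $\|u^Z\mathbf 1_{Q_Z^c}\|\le\kappa x$. It is found by sorting the coordinates of $u^Z$.

**Weights (colors 2 and 3).** The family $\mathcal W_Z$ consists of:

1. the envelopes $u(I,\ell_A)$, for the windows $I$ of the cells $A\subset Z$;
2. the vector $u^Z\mathbf 1_{Q_Z^c}$;
3. for each window $I\subset Z$, the spectral weight of the color-3 rows of $I$ restricted to $Q_Z$, extended by zero;
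4. the vectors $|\bar Y^{(3)}_I-\bar Y^{(3)}_{I'}|\mathbf 1_{Q_Z}$, for windows $I,I'\subset Z$.

Weights that are undefined, for lack of rows or columns, are omitted. A zone has at most $2K^4$ windows, so $|\mathcal W_Z|\le CK^8$. Every pair of rows of $Z$ with tested colors is tested with every $w\in\mathcal W_Z$. The construction takes time polynomial in $n$ and $d$.

**Proposition 3.2.** *There is a random set $\mathcal B_K$ of experts with*
$$\mathbb E|\mathcal B_K|\le CK^{-5/4-1/300}\,(n+\Phi(\pi))$$
*such that the following holds for all $i,j\notin\mathcal B_K$.*

1. *If $j$ is declared above $i$, then $M_j\ge M_i$ and $M_j\ne M_i$.*
2. *If $M_j\ge M_i$ and $R\le\|M_j-M_i\|^2<2R$, then $j$ is declared above $i$.*

No accuracy is required of the pilot. The factor $K^{-1/300}$ makes the scales summable and also produces the contraction.

Weights of type 1 order the pairs that lie well inside a cell. Near the ends of a cell, a valid envelope may be inflated by a neighboring jump of $M$. Type 2 then handles the questions on which the envelope is small, and types 3 and 4 handle the others.

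## 4 Ranking the experts: general case

### 4.1 Estimation of the permutation.

**Theorem 4.1 (Permutation estimation).** *There is a randomized polynomial-time estimator $\hat\pi$ such that, for all $n\ge2$, $d\ge1$ and $M\in\overline{\mathbb C}_{\rm iso}$ in model (1.1),*
$$\mathbb E\sum_{t=1}^n\|M_{\hat\pi^{-1}(t)}-M_{\pi^{*-1}(t)}\|^{5/2}\le Cn\rho^{5/4}\tag{4.1}$$
*and*
$$\mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\le C\,(n^{2/3}\sqrt d+n).\tag{4.2}$$
*Conversely, in the binary model, every estimator $\tilde\pi$ satisfies*
$$\sup_{M\in\overline{\mathbb C}_{\rm iso}}\mathbb E\|M_{\tilde\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\ge c\,(n^{2/3}\sqrt d+n).\tag{4.3}$$

By Jensen's inequality, (4.3) shows that (4.1) is also optimal up to a constant.

**Lower bound.** The construction, which stacks about $n^{1/3}$ hidden submatrix problems, is that of [10] and [3]. We include a short proof for the binary model for completeness.

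**Upper bound and associated algorithm.** Give each question an independent label $(j,+)$ or $(j,-)$, $j\ge1$, each having probability $\theta_j=1/(2j(j+1))$. Let $K_j$ be the smallest power of two with
$$K_j\ge\max\big(K_*,(2C_1\theta_j^{-5/4})^{300}\big),$$
where $C_1$ is the numerical constant in (A.9). Put $T=\lceil2\log_2(2d)\rceil$ and let $\pi_T$ be the identity. For $j=T,\dots,1$:

1. Set to zero all columns of $Y$ whose label is not $(j,+)$.
2. On this matrix, run Section 3.2 with pilot $\pi_j$, for every power of two $K\in[K_j,d]$.
3. Decide each pair by a declaration at the largest $K$ at which the pair receives one. If there is none, or if there is a conflict at that scale, decide arbitrarily.
4. Let $\pi_{j-1}$ sort the experts by increasing number of wins.

The estimator is $\hat\pi=\pi_0$. The proof shows that
$$\mathbb E\Phi(\pi_{j-1})\le\tfrac12\mathbb E\Phi(\pi_j)+Cj^Cn.\tag{4.4}$$

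### 4.2 Reconstruction of the matrix.

The next result removes the logarithms from the matrix estimation theorem of [3, Section 5.3], where the matching lower bound is discussed.

**Corollary 4.2 (Matrix estimation).** *There is a randomized polynomial-time estimator $\hat M$ such that $\mathbb E\|\hat M-M\|_F^2\le C(n^{1/3}d+n)$ for all $M\in\overline{\mathbb C}_{\rm iso}$ in model (1.1).*

### 4.3 Implication for other sampling models.

Suppose, as in [10], that each entry is observed a Poisson number of times with mean $\zeta$. Keep the first observation of each entry, replace missing entries by zero, and divide by two. This gives model (1.1) with signal $(1-e^{-\zeta})M/2$. Hence (4.2) also holds in that model when $\zeta$ is bounded below by a constant.

We do not obtain the sharp dependence on $\zeta$ as it tends to $0$ or $\infty$, which [10] determines up to logarithms. Our constants are also very large, and the algorithm is not intended for practical use.

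## A Proofs of the main results

We use three elementary tools repeatedly.

*Greedy partitions.* If $v\le v'\le v''$, then $\|v''-v\|^2\ge\|v''-v'\|^2+\|v'-v\|^2$. Define the $r$-partition of a nondecreasing sequence of vectors as we defined the cells, with $r$ in place of $x$. It has three properties:

- each piece has diameter at most $r$;
- two terms whose pieces are separated by $p\ge1$ other pieces have squared distance greater than $pr^2$;
- a sequence of diameter $D$ has at most $1+D^2/r^2$ pieces.

*Chernoff bounds.* A sum $U$ of independent $[0,1]$-valued variables satisfies
$$\mathbb P(U\ge y)\le e^{2\mathbb EU-y},\qquad\mathbb P(U\le\mathbb EU/2)\le e^{-\mathbb EU/8}.\tag{A.1}$$

*Maximal inequalities.* For $f:\mathbb Z\to[0,\infty)$, let $f^*_t$ be the supremum of the averages of $f$ over intervals containing $t$. For vector-valued $f$, this is defined coordinatewise. The Hardy–Littlewood inequalities state that
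$$\sum_t(f_t^*)^2\le C\sum_tf_t^2,\qquad\#\{t:f^*_t>y\}\le\frac Cy\sum_tf_t.\tag{A.2}$$

### A.1 Proof of Lemma 2.1

Number the experts so that $M_i=\mu_i$. Fix $R>0$ and a piece of the $\sqrt R$-partition of $(\mu_t)$, with last index $b$. Put $\phi(l)=\|\mu_l-\mu_b\|$ for $l>b$, and $\phi(l)=-\|\mu_l-\mu_b\|$ otherwise. Then $\phi$ is nondecreasing and $|\phi(l)-\phi(i)|\le2\|\mu_l-\mu_i\|$.

Call $l$ *wide* if $r_l>R$ and $|\phi(l)|<4\sqrt{r_l}$, and *narrow* otherwise. Let $B$ be the number of wide experts. A narrow expert satisfies $2\sqrt{r_l}\le\max(2\sqrt R,|\phi(l)|/2)$. If $i$ beats $l$, then $\phi(l)\le\phi(i)+2\sqrt{\max(r_i,r_l)}$. So, when both are narrow,
$$i\text{ beats }l\quad\Longrightarrow\quad\phi(l)\le\max\big(\phi(i)_++2\sqrt R,\ 2\phi(i)_+\big).\tag{A.3}$$

Let $P$ be the set of experts $j$ placed at a position $t$ of the piece with $j>t$ and $e_t>5\sqrt R$. Each has $j>b$ and $\phi(j)>4\sqrt R$. Since they occupy positions at most $b$, there is a set $P'$ of $|P|$ experts $i\le b$ placed after position $b$.

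Suppose that $|P|>B$, and choose a narrow $j\in P$. Among the narrow members of $P'$, some $i$ loses to at least $(|P|-B-1)/2$ others. By (A.3), $j$ beats $i$ and those others. Applying (A.3) twice shows that $j$ also beats every narrow expert beaten by $i$. Since $j$ is placed before $i$,
$$0\ge\mathrm{wins}(j)-\mathrm{wins}(i)\ge(|P|-B+1)/2-B.$$
Thus $|P|\le3B$ in all cases.

An expert with $r_l>R$ is wide for at most $32r_l/R+3\le35r_l/R$ pieces. Sum over the pieces, and treat the case $j<t$ symmetrically, using the first index of each piece. We obtain
$$\#\{t:e_t^2>25R\}\le210\sum_l\frac{r_l}R\mathbf 1\{r_l>R\}.$$
Multiplying by $R^{1/4}$ and integrating over $R>0$ gives $\sum_te_t^{5/2}\le C\sum_lr_l^{5/4}$. ∎

### A.2 Proof of Lemma 2.2

For an expert $i$ and $R\in\{1,2,4,\dots\}$, consider the lowest row $M_l\ge M_i$ with $\|M_l-M_i\|^2\ge R$, if there is one. Say that $R$ fails if $\|M'_l-M'_i\|^2<\theta R/2$. By (A.1), this has probability at most $e^{-\theta R/8}$. Let $\varrho_i$ be twice the largest failing $R$, or $2$ if none fails. Then
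$$\mathbb E\varrho_i^{5/4}\le C+C\sum_RR^{5/4}e^{-\theta R/8}\le C\theta^{-5/4}.$$
Suppose that $M_j\ge M_i$ and $D^2=\|M_j-M_i\|^2>\varrho_i$. The power of two $R$ with $R\le D^2<2R$ does not fail. Hence $\|M'_j-M'_i\|^2\ge\theta R/2>\theta D^2/4$, which proves the claim. ∎

### A.3 Proof of Lemma 3.1

Let $G'$ be an $a\times b$ matrix with $a\le b$ and entries as in (1.1). Let $\Pi$ be a fixed orthogonal projector in $\mathbb R^b$ of rank at most $a+1$. For unit vectors $v,v'$, the variable $\|G'^\top v\|^2$ is a sum of $b$ independent subexponential variables, and $v^\top G'v'$ is subGaussian. Bernstein's inequality and a union bound over $1/4$-nets give, with probability at least $1-4e^{-y}$,
$$\|G'G'^\top-\mathbb EG'G'^\top\|_{op}\le C\big(\sqrt{b(a+y)}+a+y\big),\qquad\|G'\Pi\|_{op}^2\le C(a+y).$$
Take $y=c\kappa$ with $c$ small. Since $\kappa$ is large,
$$\|G'G'^\top-\mathbb EG'G'^\top\|_{op}+3\|G'\Pi\|_{op}^2\le\kappa\sqrt{ab}/2.\tag{A.4}$$
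Below, a scalar added to a matrix stands for that multiple of the identity.

**Case 1: $p\le m$.** Apply (A.4) to $G^\top$, with $\Pi$ projecting onto the span of $\mathbf 1$ and the columns of $\Theta$. Since $m\langle\bar G,v\rangle^2\le\|\Pi Gv\|^2$, this gives (3.3).

The matrix $D=\mathbb EG^\top G$ is diagonal. Put $\Gamma=W^\top JW-D$ and $\Sigma=\Theta^\top\Theta$. Then
$$v^\top\Gamma v=\|\Theta v\|^2+2\langle\Theta v,\Pi Gv\rangle+v^\top(G^\top G-D)v-m\langle\bar G,v\rangle^2.$$
The cross term is at most $\frac12\|\Theta v\|^2+2\|\Pi Gv\|^2$ in absolute value. Therefore
$$\tfrac12\Sigma-\tfrac{\tau_0}2\preceq\Gamma\preceq\tfrac32\Sigma+\tfrac{\tau_0}2 .$$
The matrix $H$ is $\Gamma$ with its diagonal removed. Using $\delta_k\le1$, we get
$$H\preceq\tfrac32\Sigma+\tau_0,\qquad\delta^\top H\delta\ge\tfrac12\|\Theta\delta\|^2-\tau_0\|\delta\|^2-\tfrac32F.$$
By Weyl's inequality, $\|w\|^2=\operatorname{tr}\hat\Sigma\le\frac32F$. Since $\hat\Sigma_{kl}\le w_kw_l$ and $\delta\ge0$,
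$$\langle w,\delta\rangle^2\ge\delta^\top\hat\Sigma\delta\ge\tfrac12\|\Theta\delta\|^2-2\tau_0\|\delta\|^2-\tfrac32F.$$
Finally $F\le2(F/K)\|\delta\|^2$, which proves (3.2).

**Case 2: $p>m$.** Apply (A.4) to $G$, with $\Pi$ projecting onto the span of $\delta$ and the rows of $\Theta$. Then $\|G\|_{op}^2\le p+\tau_0$ and $\|G\delta\|^2\le\tau_0\|\delta\|^2$, which give (3.3).

Put $D=\mathbb EGG^\top$ and $\Gamma=J(WW^\top-D)J$. Then
$$v^\top\Gamma v=\|\Theta^\top v\|^2+2\langle\Theta^\top v,\Pi G^\top Jv\rangle+(Jv)^\top(GG^\top-D)Jv,$$
so that $\frac12\Theta\Theta^\top-\frac{\tau_0}2\preceq\Gamma\preceq\frac32\Theta\Theta^\top+\frac{\tau_0}2$.

As $D$ is diagonal, $(JDJ)_{ll}=(1-2/m)D_{ll}+\operatorname{tr}D/m^2$, and hence $\mathcal L(JDJ)=0$. Thus $H=\mathcal L(\Gamma)$ and $\|H-\Gamma\|_{op}\le3\max_l|\Gamma_{ll}|\le5\tau$. It follows that
$$\tfrac12\Theta\Theta^\top-6\tau\preceq H\preceq\tfrac32\Theta\Theta^\top+6\tau.$$
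All eigenvalues of $H$ after the first $K$ are at most $\frac32F/K+6\tau$. Therefore $\|(\mathrm{Id}-P)\Theta\|_{op}^2\le3F/K+24\tau$. Since $\delta\ge0$, the triangle inequality gives
$$\langle w,\delta\rangle\ge\|PJW\delta\|\ge\|\Theta\delta\|-\|(\mathrm{Id}-P)\Theta\delta\|-\|G\delta\|.$$
Also $\|w\|^2=\|PJW\|_F^2\le2F+2K(p+\tau_0)$ and $\tau_0\le\kappa p$. This proves (3.2). ∎

### A.4 Proof of Proposition 3.2

All comparisons between powers of $\kappa$ hold once $K_*$ is large enough. If $|\langle w,E_l\rangle|\le\kappa\|w\|$ for $l=i,j$, then (3.1) implies $\langle w,M_j-M_i\rangle>0$. Since the rows are comparable and $w\ge0$, the declaration is correct. Under the same condition, (3.1) holds as soon as
$$\langle w,M_j-M_i\rangle>4\kappa\|w\|.\tag{A.5}$$

Suppose first that $K>\sqrt n$. Let $\mathcal B_K=\{i:|\langle\mathbf 1,E_i\rangle|>\kappa\sqrt d\}$, whose expected size is at most $2ne^{-\kappa^2/2}$. A pair as in item 2 satisfies
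$$\langle\mathbf 1,M_j-M_i\rangle\ge\|M_j-M_i\|^2\ge K\sqrt d\,n^{-1/3}>K^{1/3}\sqrt d,$$
so (A.5) holds.

From now on $K\le\sqrt n$. We analyze one run and let $\mathcal B_K$ be the union of the exceptional sets of the ten runs. Put
$$S=n+\Phi(\pi),\qquad\varepsilon=SK^{-5/4}/\kappa,\qquad\lambda=\kappa^{10}\sqrt R.$$
We seek an exceptional set of expected size at most $C\varepsilon$. Note that $x/\lambda\ge\kappa^{137}$.

**Step 1: Regular positions.** Let $\mathcal D$ be the set of powers of two in $[16,n^{2/3}]$. For $t\in[n]$, define
$$\gamma_{tk}=\min_{s\in\mathcal D}\{\mu_{t+4s,k}-\mu_{t-4s,k}+h(s)\},\qquad\beta_t=\gamma_t+|X-\mu|^*_t .$$

**Lemma A.1.** *If $n\ge64$, then $\sum_{t\in[n]}\|\beta_t\|^2\le C(n^{1/3}d+\sum_te_t^2)$ and $\mathbb E\|\hat\mu_t-\mu_t\|^2\le C\|\beta_t\|^2$.*

*Proof.* We have $\sum_{t\in\mathbb Z}(\mu_{t+4s,k}-\mu_{t-4s,k})=8s$. So, for $s\in\mathcal D$, at most $8s/h(s)$ positions satisfy $\gamma_{tk}>2h(s)$. Also $\gamma_{tk}\le2h(16)$ and $h(s/2)\le2h(s)$. Therefore
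$$\sum_t\gamma_{tk}^2\le4n\,h(\max\mathcal D)^2+C\sum_{s\in\mathcal D}s\,h(s)\le Cn^{1/3}.$$
Together with (A.2), this gives the first claim.

Let $s$ attain $\gamma_{tk}$. Taking $b=t+s$ in (3.4) gives
$$\hat\mu_{tk}\le\mu_{t+s,k}+10|X-\mu|^*_{tk}+\max_{a\le t-16}|\bar E^{(1)}_{[a,t+s],k}|.$$
The last term is a maximum of running means, each of at least $s/10$ terms. Doob's inequality on dyadic ranges bounds its second moment by $C/s\le Ch(s)^2$. Taking $a=t-s$ gives the symmetric lower bound. ∎

Define three sequences on $\mathbb Z$, the first two being zero outside $[n]$:
$$\Xi_t=|X_t-\mu_t|\,\mathbf 1\{e_t\ge\lambda\},\qquad f_t=\|\hat\mu_t-\mu_t\|,\qquad\nu_t=\|\mu_t-\mu_{t-1}\|_1 .$$
Then $\sum_t\nu_t=d$ and
$$\frac1R\sum_t\|\Xi_t\|^2\le\frac{\rho^{5/4}\Phi(\pi)}{R\sqrt\lambda}\le\frac\varepsilon{\kappa^4}.\tag{A.6}$$
Call $t\in[n]$ *regular* if
$$\|\Xi_t^*\|\le\sqrt R/\kappa,\qquad\|\beta_t\|\le x,\qquad f_t^*\le x/8,\qquad\nu_t^*\le K^2d/n.$$
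A regular position has $e_t<\lambda$ and $f_t\le x/8$. By Lemma A.1 and (1.2), both $\sum_t\|\beta_t\|^2$ and $\mathbb E\sum_tf_t^2$ are at most $C\rho^2S$. By (A.2) and (A.6), the expected number of irregular positions is at most
$$C\big(\varepsilon/\kappa^2+\kappa^6S/K^2+n/K^2\big)\le C\varepsilon.$$

**Step 2: Envelopes.** Condition on the coloring and on the color-1 data. This fixes the cells and the regular positions.

Call $([a,b],\ell)$ *anchored* if there are regular positions $t_-,t_+$ with $|t_--a|\le3\ell$ and $|t_+-b|\le3\ell$. Call $t\in[a,b]\cap[n]$ *deep* in $[a,b]$ if both of the following hold:

- $b\ge n$ or $\|\mu_b-\mu_t\|>3\lambda$;
- $a\le1$ or $\|\mu_t-\mu_a\|>3\lambda$.

**Lemma A.2.** *Let $([a,b],\ell)$ be anchored and put $u=u([a,b],\ell)$. Each of the following conclusions holds with conditional probability at least $1-e^{-\kappa}$.*

*(i) With $\Delta=\mu_{b+\ell}-\mu_{a-\ell}$, we have $\|(u-\Delta)_+\|\le\kappa x/2$.*

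*(ii) Let $y\le y'$ be fixed rows of $M$, both within $2\lambda$ of $\mu_t$ for some deep $t$. If $\delta=y'-y$ has $\|\delta\|^2\ge R$, then $\|(\delta-u)_+\|\le\|\delta\|/4$.*

*Proof.* For $s\ge\ell$, the set $(b,b+s]\cup\{t_+\}$ lies in an interval of length at most $5s$. So the color-2 average of a nonnegative sequence over $(b,b+s]$ is at most $50$ times its maximal function at $t_+$. The same holds on the left with $t_-$.

(i) Fix $k$ and let $s$ attain $\gamma_{t_+k}$. Let $s'$ be the largest length in (3.5) not exceeding $\max(s,\ell)$. Then $h(s')\le2h(s)$. Moreover
$$\mu_{b+s',k}-\mu_{b+\ell,k}\le\mu_{t_++4s,k}-\mu_{t_+-4s,k},$$
because either $s'=\ell$, or $\ell<s$ and $[b+\ell,b+s']\subset[t_+-4s,t_++4s]$. The noise average over $(b,b+s']$ has variance at most $10/s'\le h(s')^2$. Thus the $k$-th coordinate of the minimum in (3.5) is at most $\mu_{b+\ell,k}+C\beta_{t_+k}$, plus a centered variable of variance at most $C\beta_{t_+k}^2$.

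Treating the maximum symmetrically gives $\mathbb E\|(u-\Delta)_+\|^2\le Cx^2$. The coordinates of $(u-\Delta)_+$ are independent and lie in $[0,1]$, and $x\ge1$. So (A.1) proves (i).

(ii) We first show that $X_l\ge y'-\Xi_l$ for all $l>b$. This is clear if $l>n$ or $X_l\ge y'$. In the remaining case $b<n$, and deepness gives $y'\le\mu_b$ and $\|\mu_b-y'\|>\lambda$. Hence $X_l\le y'\le\mu_l$ and $e_l>\lambda$, so $\Xi_l\ge y'-X_l$. Symmetrically, $X_l\le y+\Xi_l$ for all $l<a$.

Call $k$ *faulty* if, for some length $s$ in (3.5), the noise average in column $k$ is below $-h(s)$ on the right or above $h(s)$ on the left. We have
$$sh(s)^2/20=20\max\big((n^{2/3}/s)^{1/2},\,s/n^{2/3}\big).$$
So each $k$ is faulty independently, with probability at most
$$2\sum_se^{-sh(s)^2/20}\le4\sum_{j\ge0}e^{-20\cdot2^{j/2}}<10^{-3}.$$
By (A.1), $\sum_{k\text{ faulty}}\delta_k^2\le\|\delta\|^2/64$ with probability at least $1-e^{-R/100}$. For every other $k$,
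$$u_k\ge\delta_k-50(\Xi^*_{t_-k}+\Xi^*_{t_+k}).$$
The subtracted vector has norm at most $100\sqrt R/\kappa\le\|\delta\|/8$. This proves (ii). ∎

**Step 3: Cores and edge windows.** The number of cells is at most
$$1+d/x^2\le1+\kappa^6n^{2/3}/K^2\le2n/K^2,$$
where we used $K\le\sqrt n$. Consequently $\sum_A\ell_A\le Cn/K^2$.

Consider a cell $A$ containing regular positions, and let $t_-,t_+$ be the first and last of them. Its *core* is the union of the blocks contained in $[t_-+\ell_A,t_+-\ell_A]$. At most $4\ell_A$ regular positions of $A$ lie outside the core.

A nonempty core is anchored with $\ell=\ell_A$, and its vector $\Delta$ satisfies $\|\Delta\|\le\|\mu_{t_+}-\mu_{t_-}\|\le5x/4$. Under conclusion (i), its envelope therefore has norm at most $\kappa x$.

The positions of the core that are not deep in it form at most two intervals, on each of which $\mu$ has diameter at most $3\lambda$. Take their $(RK^{-1/3})^{1/2}$-partitions with respect to $\mu$, and shrink each piece to the union of the blocks it contains. Call the nonempty results *edge windows*. They are disjoint, and they are used only in the analysis.

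There are at most $20\kappa^{20}K^{1/3}$ pieces per cell, and shrinking removes at most $2\ell_A$ positions from each. Call a position *covered* if it is regular and is either deep in its core or in an edge window. The expected number of uncovered positions is at most
$$C\varepsilon+C\kappa^{20}nK^{-5/3}\le C\varepsilon.$$

**Step 4: The number of selected questions.** Let $Z$ contain a regular position $t$. Its outer envelope is anchored by $t$.

Moreover, $t$ is deep in $[\alpha-N,\omega+N]$. Indeed, suppose that $\omega+N<n$. Since $f^*_t\le x/8$, some $l\in(\omega,\omega+N]$ has $f_l\le x/4$. A whole cell separates $t$ from $l$, so
$$\|\mu_{\omega+N}-\mu_t\|\ge\|\mu_l-\mu_t\|>x-x/4-x/8>3\lambda.$$
The left side is symmetric.

Call $Z$ *good* if it contains a regular position and its outer envelope satisfies (i). Let $V_Z=\|\Delta\|_1$ for that envelope. Removing the coordinates with $\Delta_k>(\kappa x)^2/(4V_Z)$ leaves a part of $\Delta$ of norm at most $\kappa x/2$. (If $V_Z=0$, remove nothing.) Hence a good zone satisfies
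$$|Q_Z|\le\min\Big(d,\frac{4V_Z^2}{(\kappa x)^2}\Big)\le\frac{2V_Z\sqrt d}{\kappa x}.$$
The quantity $V_Z$ is the sum of $\nu$ over an interval of length at most $5N$ containing $Z^+$. So $V_Z/(5N)\le\nu_l^*$ for every $l\in Z^+$, and regularity of $t$ gives $V_Z/(5N)\le K^2d/n$. We have $N\le16|Z^+|$, and each position lies in at most four sets $Z^+$. By (A.2),
$$\sum_{Z\text{ good}}V_Z\le C\sum_{l=1}^n\min(\nu_l^*,K^2d/n)\le Cd\log K\le C\kappa d.$$
Since $d^{3/2}\le n\rho^3$, we conclude that
$$\sum_{Z\text{ good}}|Q_Z|\le C\kappa^3n\rho^2/K.\tag{A.7}$$

**Step 5: The exceptional set.** For an edge window $I$, put
$$F_I=\sum_{l\in I}\|X_l-\mu_{\min I}\|^2\le2\sum_{l\in I}e_l^2+2|I|RK^{-1/3}.$$
For a zone $Z\supset I$, put
$$q_{I,Z}=\kappa^4\bigg[\frac{\lambda^2}R+\frac{\sum_{l\in I}\|\Xi_l\|^2}R+\frac{\sqrt{|I||Q_Z|}}R+\frac{F_I}{KR}+\frac{K|Q_Z|}{R^2}\bigg].$$
The following sums range over pairs $I\subset Z$ with $Z$ good. By Step 3 and (A.7), $\sum|Q_Z|\le C\kappa^{23}n\rho^2K^{-2/3}$. Also $\sum|I|\le2n$. We bound the five terms using, respectively, the number of edge windows, (A.6), Cauchy–Schwarz, (1.2), and the bound on $\sum|Q_Z|$:
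$$\sum q_{I,Z}\le C\Big[\frac{\kappa^{44}n}{K^{5/3}}+\varepsilon+\frac{\kappa^{16}n}{K^{4/3}}+\kappa^4\Big(\frac S{K^2}+\frac n{K^{4/3}}\Big)+\frac{\kappa^{27}n}{K^{5/3}}\Big]\le C\varepsilon.\tag{A.8}$$
The last inequality follows from $K=\kappa^{300}$ and $\varepsilon=S\kappa^{-376}$.

For $t\in[n]$, let $X_t+\delta_t$ be the lowest row of $M$ above $X_t$ at squared distance at least $R$ from it. Put $\delta_t=0$ if there is none. This vector is deterministic. A tested position $t$ is *exceptional* unless it is covered and the following hold for each of the at most two zones $Z\ni t$.

- **(E1)** $|\langle w,E_t\rangle|\le\kappa\|w\|$ for all $w\in\mathcal W_Z$.
- **(E2)** The outer envelope of $Z$ and the envelopes of the nonempty cores in $Z$ satisfy Lemma A.2(i). They satisfy (ii) for $y=X_t$ and $y'=X_t+\delta_t$ whenever its hypotheses hold.
- **(E3)** For every edge window in $Z$, the conclusions of Lemma 3.1 hold for its color-3 rows and for $\delta_t$, both restricted to $Q_Z$, whenever the hypotheses of that lemma hold.
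- **(E4)** If $t$ lies in an edge window $I$, then at least $q_{I,Z}$ color-3 positions $l\in I$ have $X_l\le X_t$, and at least $q_{I,Z}$ have $X_l\ge X_t$.

Given the coloring, the data of different colors are independent. The weights do not use the tested rows, and the windows and the sets $Q_Z$ do not use color 3. So, for a covered $t$, one of (E1)–(E3) fails with conditional probability at most $CK^8e^{-c\kappa}\le CK^{-2}$.

For (E4), we only need to count failures in good zones, since otherwise $t$ is already exceptional. Condition on the positions and data of colors 1 and 2. This fixes the edge windows, the good zones and the numbers $q=q_{I,Z}$. In each group of five, color 3 is uniform on the three remaining positions.

List the positions of $I$ with colors in $\{3,4,5\}$ by increasing $X_l$. Among the first $r$, the number with color 3 is a sum of independent Bernoulli variables, one per group, with total mean $r/3$. For $r\ge6q$, it is less than $q$ with probability at most $e^{-r/24}$. The same holds for the reversed list. Since $q\ge1$, the expected number of failures of (E4) for $(I,Z)$ is at most $Cq$. By (A.8), the expected number of exceptional positions is at most $C\varepsilon$.

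**Step 6: Conclusion.** Item 1 follows from (E1). For item 2, choose a run in which both experts are tested, and let $t,t'$ be their positions. Neither is exceptional, $X_t\le X_{t'}$, and $R\le\|X_{t'}-X_t\|^2<2R$. By regularity,
$$\|\hat\mu_t-\hat\mu_{t'}\|\le x/4+2\lambda+\sqrt{2R}\le x.$$
So $t$ and $t'$ lie in equal or adjacent cells, hence in a common zone $Z$.

Write $\delta=\delta_t$ and $Q=Q_Z$. We have $0\le\delta\le X_{t'}-X_t$ and $R\le\|\delta\|^2<2R$. The rows $X_t$ and $X_t+\delta$ are within $2\lambda$ of both $\mu_t$ and $\mu_{t'}$. By (A.5), it suffices to find $w\in\mathcal W_Z$ with $\langle w,\delta\rangle>4\kappa\|w\|$.

*Case 1: $t$ or $t'$ is deep in its core.* By (E2), the envelope $u$ of that core has $\|u\|\le\kappa x=R/\kappa^2$ and
$$\langle u,\delta\rangle\ge\|\delta\|^2-\|\delta\|\,\|(\delta-u)_+\|\ge3R/4.$$
So $w=u$ works.

*Case 2: $\|\delta\mathbf 1_{Q^c}\|^2\ge\|\delta\|^2/2$.* By Step 4 and (E2), $\|(\delta-u^Z)_+\|\le\|\delta\|/4$. Thus $w=u^Z\mathbf 1_{Q^c}$ has $\langle w,\delta\rangle\ge R/4$ and $\|w\|\le R/\kappa^2$.

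If neither case applies, then $t$ and $t'$ lie in edge windows $I$ and $I'$, and $\delta'=\delta\mathbf 1_Q$ has $\|\delta'\|^2\ge R/2$. Put $y_l=\langle X_l,\delta'\rangle$, and let $\bar y_I,\bar y_{I'}$ be its color-3 averages. Since $y_{t'}-y_t\ge R/2$, one of
$$\bar y_I-y_t,\qquad y_{t'}-\bar y_{I'},\qquad\bar y_{I'}-\bar y_I$$
is at least $R/6$.

We use the notation of Lemma 3.1 for $I$, with $q=q_{I,Z}$. By (E4), $m\ge q\ge4$, so the lemma applies. The diameter of $\{X_l:l\in I\}$ is at most $2\max_{l\in I}e_l+\sqrt R$. Hence $\max_l\|\Theta_l\|^2\le C(\lambda^2+\sum_{l\in I}\|\Xi_l\|^2)$. Also $F\le F_I$ and $K\le R$. The definition of $q$ therefore gives
$$\tau+F/K\le CqR/\kappa^3,\qquad F_I\le qR^2/\kappa^4,\qquad Kp\le qR^2/\kappa^4.$$
The corresponding bounds hold for $I'$.

*Case 3: $\bar y_I-y_t\ge R/6$.* By (E4), at least $q$ color-3 rows of $I$ have $y_l\le y_t$, so $\|\Theta\delta'\|^2\ge qR^2/36$. By (3.2), the spectral weight of $I$ satisfies
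$$\langle w,\delta\rangle^2\ge cqR^2,\qquad\|w\|^2\le CqR^2/\kappa^3.$$
This suffices. The case $y_{t'}-\bar y_{I'}\ge R/6$ is symmetric, using (E4) for $t'$ and (E3) for $t$.

*Case 4: $\bar y_{I'}-\bar y_I\ge R/6$.* Take $w=|\bar Y^{(3)}_{I'}-\bar Y^{(3)}_I|\mathbf 1_Q$. By (3.3), both windows satisfy $|\langle\bar G,\delta'\rangle|\le CR/\kappa^{3/2}$ and $\|\bar G\|\le CR/\kappa^2$. The first bound gives $\langle w,\delta\rangle\ge R/12$.

The color-3 average of $X$ over $I$ is within $\sqrt{F_I/m}\le R/\kappa^2$ of $\mu_{\min I}$, and likewise for $I'$. Moreover $\|\mu_{\min I}-\mu_{\min I'}\|\le3\lambda\le R/\kappa^2$. Hence $\|w\|\le CR/\kappa^2$, and this weight works. ∎

### A.5 Proof of Theorem 4.1

**Upper bound.** Consider round $j$, and condition on the labels and on all earlier rounds. The pilot is then fixed, and the noise in the columns labelled $(j,+)$ is fresh. Let $M'$ be $M$ with the other columns set to zero. The value of $\Phi(\pi_j)$ for $M'$ is at most its value for $M$. Put
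$$r_i=2\rho\max\big(\{K_j\}\cup\{K:i\in\mathcal B_K\}\big).$$

These are radii for $M'$. Indeed, let $M'_l\ge M'_i$ have squared distance $D^2>\max(r_i,r_l)$. The power of two $K$ with $K\rho\le D^2<2K\rho$ lies in $[K_j,d]$. Neither expert is exceptional at this scale or at a larger one. By Proposition 3.2, $l$ is declared above $i$ at scale $K$, and no contrary declaration is made at a scale at least $K$. So $l$ beats $i$.

Summing the bound of Proposition 3.2 over the scales, the conditional expectation of $\sum_i(r_i/\rho)^{5/4}$ is at most
$$CK_j^{5/4}n+CK_j^{-1/300}(n+\Phi(\pi_j)).$$
Lemmas 2.2 and 2.1 now give, for a numerical constant $C_1$ that does not depend on the choice of $K_j\ge K_*$,
$$\mathbb E\Phi(\pi_{j-1})\le C_1\theta_j^{-5/4}\big[K_j^{5/4}n+K_j^{-1/300}\,\mathbb E\Phi(\pi_j)\big].\tag{A.9}$$
Our choice of $K_j$ yields (4.4). Since $\Phi(\pi_T)\le nd^{5/4}$,
$$\mathbb E\Phi(\hat\pi)\le2^{-T}nd^{5/4}+Cn\sum_{j\ge1}2^{1-j}j^C\le Cn.$$
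This is (4.1), and (4.2) follows from (1.2).

**Lower bound.** Put $n'=\lfloor n/2\rfloor$, $m=\lfloor n'^{1/3}\rfloor$, $N=\lfloor n'/m\rfloor$ and $\eta=1/(8m)$. Then $N\le8m^2$ and $mN\ge n'/2$. Suppose first that $d\ge\max(m^2,1024)$, and put $\theta=m/(2\sqrt d)\le1/2$.

Form groups $g=0,\dots,m-1$, each of $N$ pairs of experts, and set the remaining rows to zero. For each group, draw $z_g\in\{0,1\}^d$ with independent Bernoulli$(\theta)$ coordinates. Each pair in group $g$ has a low row $g\eta\mathbf 1$ and a high row $g\eta\mathbf 1+\eta z_g$. An independent fair bit decides which expert receives which row. The resulting matrix lies in $\overline{\mathbb C}_{\rm iso}$.

Two laws on $\{-1,1\}$ with means $a,b\in[0,1/2]$ satisfy $\mathrm{KL}\le\chi^2\le\frac43(a-b)^2$. Fix a pair in group $g$, and reveal all other bits and all other rows of $Y$. The $z_{gk}$ remain independent; let $\hat z_k$ be their posterior means. Let $p_0$ and $p_1$ be the laws of the other high entries of the group in column $k$ when $z_{gk}=0$ and $1$. Then
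$$\mathbb E\hat z_k^2=\sum\frac{\theta^2p_1^2}{\theta p_1+(1-\theta)p_0}\le2\theta^2\big(1+\tfrac43\eta^2\big)^N\le3\theta^2.$$
Given this information and the bit of the pair, the entries of the pair are independent, with means $g\eta$ and $g\eta+\eta\hat z_k$. The divergence between the two values of the bit is therefore at most
$$3\eta^2\sum_k\mathbb E\hat z_k^2\le9\eta^2\theta^2d=9/256.$$
By Pinsker's inequality, every guess of the bit is wrong with probability at least $0.43$.

A ranking provides such a guess. Declare the first expert of the pair high if it is placed after the boundary between the low and high rows of group $g$ in the sorted matrix. The location of this boundary is deterministic. A wrong guess costs at least $\eta^2\|z_g\|_1$ at that expert's position.

Since $\theta d\ge16$, Chebyshev's inequality gives $\mathbb P(\|z_g\|_1<\theta d/2)\le1/4$. The Bayes risk is thus at least
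$$0.18\,mN\eta^2\theta d/2\ge cn^{2/3}\sqrt d.$$

For any $d$, we may instead take one group of $n'$ pairs, with $\eta=1/8$ and $z=(1,0,\dots,0)$. The divergence for each bit is at most $3/64$, and the same argument gives a risk of at least $cn$. If $d<\max(m^2,1024)$, then $n^{2/3}\sqrt d\le32n$. So (4.3) holds in all cases. ∎

### A.6 Proof of Corollary 4.2

If $n<64$, take $\hat M=0$. Otherwise, note that $\hat\pi$ uses only questions whose label has sign $+$. Given the labels, it is independent of the noise in the other columns. For each column $k$ with sign $-$, compute (3.4) with pilot $\hat\pi$ and a fresh coloring, and set $\hat M_{\hat\pi^{-1}(t),k}=\hat\mu_{tk}$.

Apply Lemma A.1 conditionally on the labels and on $\hat\pi$, with the columns of sign $+$ set to zero. Together with the triangle inequality and (4.2), it bounds the expected squared error on the columns of sign $-$ by
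$$C\big(n^{1/3}d+n^{2/3}\sqrt d+n\big)\le C(n^{1/3}d+n),$$
where we used $n^{2/3}\sqrt d=\sqrt{n\cdot n^{1/3}d}$. Exchanging the two signs estimates the remaining columns with the same bound. ∎
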